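# Sign-changing damping in a modified Krasnoselskii-Mann algorithm on cones: the critical variation exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow's algorithm $x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)ST_{r_n}x_n$, with $\lambda_n\in(0,1)$, approximates the minimum-norm common solution of an equilibrium problem and a fixed point problem on a closed convex cone of a Hilbert space. On a cone it is also well defined for $\lambda_n>1$, and we ask how much $\lambda_n$ may oscillate around $1$. Assume that $0\le\lambda_n\to1$, $\sup\alpha_n<1$ and $\inf r_n>0$, and put $\Gamma_n=\prod_{k<n}(1-\alpha_k(1-\lambda_k))^{-1}$. Convergence on all problems requires that $\Gamma_n$ tend to infinity and be asymptotic to its running maximum. Under this condition we prove strong convergence when the total variation of $\Gamma$ on $[0,n]$ is $O(\Gamma_n)$. Every sequence that meets the condition but violates this bound can be slowed down so that the iterates of an affine problem in $\ell^2$ are unbounded. For convex minimization and split feasibility problems, with $r_n$ bounded, the same bound on the $p$-variation suffices for any $p<2$. It does not suffice for $p=2$, even for linear inequalities in $\ell^2$. Both counterexamples satisfy all of Sow's hypotheses except $\lambda_n<1$.

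*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 26A45; 90C25

*Key words and phrases:* Krasnoselskii-Mann algorithm; Minimum-norm solution; Equilibrium problems; Split feasibility problem; $p$-variation

## 1. Introduction

Throughout, $K$ is a nonempty closed convex cone in a real Hilbert space $H$, and $S:K\to K$ is nonexpansive. The bifunction $f:K\times K\to\mathbb R$ has the following properties, for all $x,y,z\in K$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $EP(f)=\{x\in K: f(x,y)\ge0\ \forall y\in K\}$. We always assume that $F:=EP(f)\cap Fix(S)\ne\emptyset$, and we write $x^*$ for the minimum-norm element of $F$.

Krasnoselskii-Mann iterates need not converge in norm [8]. A remedy that goes back to Halpern [9] is to pull each iterate slightly towards a fixed anchor. Takahashi and Takahashi [14] used its viscosity form for equilibrium problems. Sow [13] took the origin as the anchor and studied the scheme

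$$\begin{cases} f(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K,\\[1mm] x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)Su_n,\qquad x_0\in K.\end{cases}\tag{1.1}$$

**Theorem 1.1** (Sow [13, Theorem 4.1]). *Let $\alpha_n,\lambda_n\in(0,1)$ and $r_n>0$. Suppose that $\alpha_n\to0$, $\lambda_n\to1$, $\liminf r_n>0$, that the three sequences have absolutely summable increments, and that $\sum\alpha_n(1-\lambda_n)=\infty$. Then $x_n\to x^*$ and $u_n\to x^*$ in norm.*

The number $\varepsilon_n:=\alpha_n(1-\lambda_n)$ is the damping, or Tikhonov coefficient, at step $n$. Closely related schemes are due to Yao, Zhou and Liou [17] and to Boţ, Csetnek and Meier [2]. Later work treats countable families of mappings [3], quantitative convergence [5] and vanishing resolvent parameters [19]. To our knowledge, the damping in this literature is always nonnegative. Negative values can be treated as errors, as in Xu [16], if they are summable, but that approach makes no use of cancellation.

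For $\lambda_n\le1$, the scheme (1.1) only needs a convex set containing $0$. A cone allows more: the iterates stay in $K$ for every $\lambda_n\ge0$. This suggests the following question.

**Question 1.** How far can the hypothesis $\lambda_n<1$ in Theorem 1.1 be relaxed?

We work under the assumption

**(P)** $\ \alpha_n>0$, $\ \sup\alpha_n<1$, $\ \lambda_n\ge0$, $\ \lambda_n\to1$, $\ \inf r_n>0$.

Put

$$\Gamma_n=\prod_{k<n}(1-\varepsilon_k)^{-1},\qquad \bar\Gamma_n=\max_{k\le n}\Gamma_k .$$

For $p\ge1$, the $p$-variation of a real sequence $b$ on the integer interval $[m,n]$ is

$$V_p(b;m,n)=\max_{m=k_0<\dots<k_l=n}\Big(\sum_{i=1}^l|b_{k_i}-b_{k_{i-1}}|^p\Big)^{1/p}.$$

Consider the conditions

**(C)** $\ \Gamma_n\to\infty$ and $\bar\Gamma_n/\Gamma_n\to1$;

**(V$_p$)** $\ V_p(\Gamma;0,n)=O(\Gamma_n)$.

Condition (V$_p$) becomes weaker as $p$ increases. If all $\lambda_n\le1$, then (V$_1$) is automatic and (C) says that $\sum\varepsilon_n=\infty$. We call $\{\Gamma_n\}$ a *subdivision* of $\{\gamma_j\}$ if there are indices $0=n_0<n_1<\cdots$ such that $\Gamma_{n_j}=\gamma_j$ and $\Gamma$ is monotone on each $[n_j,n_{j+1}]$. Thus a subdivision runs through the same oscillations more slowly.

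**Theorem 1.2.** *For parameters satisfying* (P), *the following hold.*

(a) *Condition* (C) *is necessary for $x_n\to x^*$ to hold for all problems and starting points.*

(b) *Conditions* (C) *and* (V$_1$) *imply that $x_n\to x^*$ in norm.*

(c) *Every positive sequence with first term $1$ that satisfies* (C) *but not* (V$_1$) *has a subdivision $\Gamma$ for which the iterates of an affine problem in $\ell^2$ are unbounded. In particular,* (V$_1$) *cannot be replaced in* (b) *by* (V$_p$) *for any $p>1$.*

(d) *If $f$ comes from a convex minimization problem, $S$ comes from a split feasibility problem (as in Section 5), and $\{r_n\}$ is bounded, then* (C) *and* (V$_p$) *for some $p<2$ imply that $x_n\to x^*$ in norm.*

(e) *Statement* (d) *is false for $p=2$.*

*The parameters in* (c) *and* (e) *satisfy every hypothesis of Theorem 1.1 except $\lambda_n<1$.*

So the critical exponent is $1$ in general, and it is $2$ for convex minimization and split feasibility, the two problems considered as applications in [13].

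Several ideas come from earlier work. Condition (V$_1$) is the Silverman-Toeplitz condition for the weighted means defined by $\Gamma$, and the proof of (c) adapts the classical gliding hump argument [10]. For nonnegative damping, replacing summability conditions on increments by an energy estimate is a known technique; see Maingé [12].

The main new step is Lemma 4.1, a dimension-free bound on the $q$-variation of $\|x_n\|^2$ for $q>2$. It uses Young's inequality [18], an estimate modelled on Tanaka's for reflected paths [15], and an approximate form of the self-contractedness of gradient orbits [7]. The example for (e) turns a vector by many small projections, a device familiar from [1, 8, 11]. Here the turns are arranged so that the oscillating damping feeds energy into the orbit.

## 2. Preliminaries

**Lemma 2.1** ([6]). *For $r>0$ and $x\in H$ there is a unique $T_rx\in K$ such that $f(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in K$. The mapping $T_r$ is firmly nonexpansive, and $Fix(T_r)=EP(f)$ is closed and convex.*

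**Lemma 2.2** (Young [18]). *Let $p,q\ge1$ and $1/p+1/q>1$. There is $Y=Y(p,q)$ such that, for all real sequences $G,b$ and all $m\le t\le n$,*

$$\Big|\sum_{k=m}^{n-1}(G_{k+1}-G_k)(b_{k+1}-b_t)\Big|\le Y\,V_p(G;m,n)\,V_q(b;m,n).$$

We also use some elementary facts. The quantity $V_p$ is a seminorm, is nonincreasing in $p$, and is subadditive over adjacent intervals. Its power $V_p^p$ is superadditive over adjacent intervals. Hence $V_p^2$ is superadditive for $p\le2$. By Hölder's inequality, so is $V_p(G;\cdot)V_q(b;\cdot)$ when $1/p+1/q\ge1$.

From now on (P) is in force. We have $u_n=T_{r_n}x_n$ and

$$x_{n+1}=(1-\varepsilon_n)v_n,\qquad v_n:=\beta_nx_n+(1-\beta_n)Su_n,\qquad\beta_n:=\frac{\alpha_n\lambda_n}{1-\varepsilon_n}.$$

By (P), $\beta_n\ge0$, $\beta_n/\alpha_n\to1$ and $c_0:=\inf(1-\beta_n)>0$. Put

$$w_n=\Gamma_{n+1}-\Gamma_n=\varepsilon_n\Gamma_{n+1},\qquad\bar w_n=\bar\Gamma_{n+1}-\bar\Gamma_n,\qquad\Lambda_n=\Gamma_n-\bar\Gamma_n,$$

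$$s_n=\|x_n\|^2,\qquad D_n=\|x_n-u_n\|^2+\|x_n-Su_n\|^2,\qquad d_n=\beta_n(1-\beta_n)\Gamma_n .$$

Then $0\le\bar w_n\le|w_n|$, and $|w_n|=o(d_n)$ because $\lambda_n\to1$. For every $z\in H$,

$$\Gamma_{n+1}(x_{n+1}-z)=\Gamma_n(v_n-z)-w_nz.\tag{2.1}$$

**Lemma 2.3.** *For $y\in H$ and $z\in F$,*

$$\Gamma_{n+1}\|x_{n+1}-y\|^2\le\Gamma_n\|v_n-y\|^2+w_n(\|y\|^2-s_{n+1}),\tag{2.2}$$

$$\Gamma_{n+1}\|x_{n+1}-z\|^2+d_nD_n\le\Gamma_n\|x_n-z\|^2+w_n(\|z\|^2-s_{n+1}).\tag{2.3}$$

*Moreover, if $D_n\to0$ and $x_{n+1}\rightharpoonup\bar x$ along a subsequence, then $\bar x\in F$.*

*Proof.* We have

$$\|x_{n+1}-y\|^2=(1-\varepsilon_n)\|v_n-y\|^2+\varepsilon_n\|y\|^2-\frac{\varepsilon_n}{1-\varepsilon_n}s_{n+1}.$$

Since $\varepsilon/(1-\varepsilon)\ge\varepsilon$ for every $\varepsilon<1$, of either sign, (2.2) follows.

Firm nonexpansiveness gives $\|Su_n-z\|^2\le\|x_n-z\|^2-\|x_n-u_n\|^2$. Hence $\|v_n-z\|^2\le\|x_n-z\|^2-\beta_n(1-\beta_n)D_n$, which yields (2.3).

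Along the given subsequence, $v_n$, $x_n$ and $u_n$ converge weakly to $\bar x$, and $u_n-Su_n\to0$. As $I-S$ is demiclosed [4], $\bar x\in Fix(S)$. By (A2), $f(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n\to0$, so $f(y,\bar x)\le0$ for all $y\in K$ by (A4). For $y_t=ty+(1-t)\bar x$, conditions (A1) and (A4) now give $f(y_t,y)\ge0$. Then (A3) gives $\bar x\in EP(f)$. □

The next lemma isolates the effect of the sign changes in the quantity

$$\Theta_n=\sum_{k<n}(\Lambda_{k+1}-\Lambda_k)(\|x^*\|^2-s_{k+1}).$$

**Lemma 2.4.** *If* (C) *holds, then $\|x_n-x^*\|^2\le\Theta_n/\Gamma_n+o(1)$.*

*Proof.* Let $\eta>0$. We claim that, for all large $k$,

$$\bar w_k(\|x^*\|^2-s_{k+1})\le\eta\bar w_k+d_kD_k.$$

Otherwise, along a subsequence, $s_{k+1}<\|x^*\|^2-\eta$ and $D_k\le\|x^*\|^2|w_k|/d_k\to0$. By Lemma 2.3, a weak cluster point of these $x_{k+1}$ lies in $F$. Its norm is less than $\|x^*\|$, a contradiction.

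Now sum (2.3) with $z=x^*$, using $w_k=\bar w_k+\Lambda_{k+1}-\Lambda_k$. This gives $\Gamma_n\|x_n-x^*\|^2\le C_\eta+\eta\bar\Gamma_n+\Theta_n$, with $C_\eta$ independent of $n$. Divide by $\Gamma_n$ and use (C). □

Since $\|u_n-x^*\|\le\|x_n-x^*\|$, it is enough below to prove the convergence of $\{x_n\}$.

## 3. General problems

**Proposition 3.1.** *Let $K=H=\mathbb R$, $f=0$ and $x_0=1$. If $x_n\to x^*$ both for $Sx=x$ and for $Sx=\max\{x,1\}$, then* (C) *holds.*

*Proof.* In the first case $x_n=1/\Gamma_n$ and $x^*=0$, so $\Gamma_n\to\infty$. In the second case $v_n\ge x_n$, so $\Gamma_nx_n$ is positive and nondecreasing. Thus $\Gamma_k/\Gamma_n\le x_n/x_k$ for $k\le n$. Since $x_n\to1$ and $\Gamma_n\to\infty$, we obtain $\bar\Gamma_n/\Gamma_n\to1$. □

**Theorem 3.2.** *Assume* (P), (C) *and* (V$_1$). *Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $x^*$.*

*Proof.* **Step 1. A priori bounds.** Let $z\in F$. By (2.1),

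$$\Gamma_n\|x_n-z\|\le\|x_0-z\|+V_1(\Gamma;0,n)\|z\|,$$

so $\{x_n\}$ is bounded. Summing (2.3) gives $\sum_{k<n}d_kD_k=O(\Gamma_n)$, and hence

$$\sum_{k<n}|w_k|D_k=o(\Gamma_n).\tag{3.1}$$

Put $E_k=\|x_k-z\|^2$. By (2.3), the upward increments of the nonnegative sequence $\Gamma_kE_k$ are $O(|w_k|)$. Its total variation on $[0,n]$ is therefore $O(\Gamma_n)$. Since $\Gamma_k(E_{k+1}-E_k)=\Gamma_{k+1}E_{k+1}-\Gamma_kE_k-w_kE_{k+1}$, we get

$$\sum_{k<n}\Gamma_k|E_{k+1}-E_k|=O(\Gamma_n).\tag{3.2}$$

**Step 2. Negligible sequences.** Call a bounded real sequence $b$ *negligible* if $\sum_{k<n}(\Lambda_{k+1}-\Lambda_k)b_{k+1}=o(\Gamma_n)$. As $|\Lambda_{k+1}-\Lambda_k|\le2|w_k|$, condition (V$_1$) shows that these sequences form a closed subspace of $\ell^\infty$. We have $\Lambda_k=o(\Gamma_k)$ and

$$\sum_{k<n}(\Lambda_{k+1}-\Lambda_k)b_{k+1}=\Lambda_nb_n-\sum_{k<n}\Lambda_k(b_{k+1}-b_k).$$

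So constants are negligible, and by (3.2) so is $\|x_k-z\|^2$ for each $z\in F$. Taking differences and limits, $\langle x_k,y\rangle$ is negligible for every $y$ in $M:=\overline{\rm span}(F-x^*)$.

**Step 3. Conclusion.** Let $y\perp M$ and $\eta>0$. There is $L$ such that

$$|\langle x_{k+1}-x^*,y\rangle|\le\eta+LD_k\quad\text{for all large }k.$$

Otherwise Lemma 2.3 would produce $\bar x\in F$ with $|\langle\bar x-x^*,y\rangle|\ge\eta$. By (3.1) and (V$_1$), $\langle x_k,y\rangle$ is negligible for such $y$ too, and hence for all $y\in H$.

Therefore $s_k=\|x_k-x^*\|^2+2\langle x_k,x^*\rangle-\|x^*\|^2$ is negligible. Thus $\Theta_n=o(\Gamma_n)$, and Lemma 2.4 applies. □

## 4. Problems of gradient type

We say that the problem is of *gradient type* if there is $L>0$ such that, for all $x,y\in K$ and all $k,m\geq0$,

$$\|ST_{r_k}x-y\|^2\le\|x-y\|^2+L\big(\|y-x^*\|^2-\|ST_{r_m}y-x^*\|^2\big).\tag{G}$$

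In words, a step can move away from a point $y$ only by an amount comparable to the progress of a step taken from $y$. Examples are given in Section 5.

**Lemma 4.1.** *Assume* (P) *and* (G). *Let $1\le p<2<q$ and $1/p+1/q>1$. There are $\delta\in(0,1/2]$ and $C$, depending only on $p,q,L,c_0$, such that $V_p(\Gamma;a,b)\le\delta\Gamma_a$ implies*

$$V_q(s;a,b)\le C\big(\|x_a-x^*\|^2+\|x^*\|^2\big).$$

*Proof.* All indices lie in $[a,b]$. Put

$$G_k=\Gamma_k/\Gamma_a\in[\tfrac12,\tfrac32],\qquad R=\max_k\|x_k\|,\qquad\phi_k=\|x_k-x^*\|^2-\|Su_k-x^*\|^2\ge0.$$

For $I=[m,n]$, let $\rho(I)$ be the diameter of $\{x_k:k\in I\}$, and let

$$\omega(I)=\omega(m,n)=2L\sum_{k=m}^{n-1}\phi_k+Y\,V_p(G;I)V_q(s;I)+R^2V_p(G;I)^2 .$$

The function $\omega$ is superadditive. Put $B=(R^2+\omega(a,b))^{1/2}$. For a set of indices $Z=\{k_1<\dots<k_N\}$, write ${\rm var}(Z)=\sum_i|s_{k_{i+1}}-s_{k_i}|$. We divide the argument into five steps.

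**Step 1. Excursions.** By (G) and convexity, $\|v_k-x_t\|^2\le\|x_k-x_t\|^2+L\phi_t$. Suppose that $\phi_t\le\phi_k$ for all $m\le k<n$. Summing (2.2) with $y=x_t$ gives

$$G_n\|x_n-x_t\|^2\le G_m\|x_m-x_t\|^2+2L\sum_{k=m}^{n-1}\phi_k+\sum_{k=m}^{n-1}(G_{k+1}-G_k)(s_t-s_{k+1}).\tag{4.1}$$

By Lemma 2.2 with base point $n$,

$$G_n\|x_n-x_t\|^2\le G_m\|x_m-x_t\|^2+(G_n-G_m)(s_t-s_n)+\omega(m,n).\tag{4.2}$$

Call an interval $J$ an *excursion* if $\phi$ attains its minimum over $J$ at the left endpoint $m$. In that case (4.1) with $t=m$ and Lemma 2.2 give $\|x_k-x_m\|^2\le2\omega(J)$ for $k\in J$. Consequently

$$\rho(J)^2\le8\omega(J),\qquad|s_k-s_m|\le3B\sqrt{\omega(J)}\quad(k\in J).\tag{4.3}$$

**Step 2. Records.** Call $k\in I$ a *record* of the interval $I$ if $\phi_k<\phi_{k'}$ for all $k'\in I$ with $k'<k$. Let $m_0<\dots<m_l$ be records of $I$, not necessarily consecutive, and put $W=\rho(I)^2+\omega(I)\le4B^2$. We prove that

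$${\rm var}\{m_0,\dots,m_l\}\le32B\sqrt{lW}.\tag{4.4}$$

We may assume $l\ge1$. Write $y_j=x_{m_j}$, $g_j=G_{m_j}$, $\sigma_j=\|y_j\|^2$ and $\omega_i=\omega(m_{i-1},m_i)$. Let $\Delta$ denote the backward difference, so that $\Delta y_i=y_i-y_{i-1}$. For $1\le i\le j\le l$, (4.2) shows that

$$c_{ij}:=g_{i-1}\|y_{i-1}-y_j\|^2-g_i\|y_i-y_j\|^2+\Delta g_i(\sigma_j-\sigma_i)+\omega_i\ \ge0.$$

Telescoping, and applying Lemma 2.2 to the sequences $g$ and $\sigma$, we obtain

$$\sum_{i=1}^jc_{ij}\le\tfrac32\rho(I)^2+2\omega(I)\le2W.\tag{4.5}$$

Expanding the squares gives

$$c_{ij}=g_{i-1}\big(2\langle\Delta y_i,y_j\rangle-\Delta\sigma_i\big)+2\Delta g_i\langle y_i,y_j-y_i\rangle+\omega_i.\tag{4.6}$$

Hence, for $i<j$,

$$2\langle\Delta y_i,\Delta y_j\rangle=\frac{c_{ij}-c_{i,j-1}-2\Delta g_i\langle y_i,\Delta y_j\rangle}{g_{i-1}}.\tag{4.7}$$

Also, since $p<2$,

$$R\sum_i|\Delta g_i|\le R\sqrt l\,V_p(G;I)\le\sqrt{lW}.$$

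Let $X$ be the maximum of $\|\sum_j\theta_j\Delta y_j\|$ over $\theta\in[-1,1]^l$. Expand $X^2$ at a maximizer and insert (4.7). Using (4.5) and $\|\sum_{j>i}\theta_j\Delta y_j\|\le X$, we get

$$X^2\le l\rho(I)^2+8lW+4RX\sum_i|\Delta g_i|\le9lW+4X\sqrt{lW}.$$

So $X\le6\sqrt{lW}$. Finally, solve (4.6) with $j=l$ for $\Delta\sigma_i$ and sum over $i$:

$$\sum_i|\Delta\sigma_i|\le2RX+4\rho(I)\sqrt{lW}+6W\le(12+8+12)B\sqrt{lW}.$$

This is (4.4).

**Step 3. Decomposition.** Let $Z\subset I$ have $N$ elements. Cutting $I$ just before each of its records partitions it into excursions. Let $J_0,\dots,J_l$ be those that meet $Z$, and let $m_0,\dots,m_l$ be their left endpoints. Then $l+1\le N$ and

$${\rm var}(Z)\le\sum_j{\rm var}(Z\cap J_j)+{\rm var}\{m_0,\dots,m_l\}+2\sum_j\max_{k\in J_j}|s_k-s_{m_j}|.$$

By (4.3), (4.4), the Cauchy-Schwarz inequality and superadditivity,

$${\rm var}(Z)\le\sum_j{\rm var}(Z\cap J_j)+38B\sqrt{N\big(\rho(I)^2+\omega(I)\big)}.\tag{4.8}$$

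**Step 4. Induction.** We claim that if $J$ is an excursion, $Z\subset J$ and $N=|Z|\le2^\nu$, then

$${\rm var}(Z)\le234\,\nu B\sqrt{N\omega(J)}.\tag{4.9}$$

This is trivial for $\nu=0$. For $\nu\ge1$, split $J$ into two disjoint intervals, each containing at most $2^{\nu-1}$ points of $Z$, and apply (4.8) to both.

By (4.3), the last term of (4.8) is at most $114B\sqrt{N\omega(J)}$ for each of the two intervals. The one increment joining them is at most $6B\sqrt{\omega(J)}$. The smaller excursions that arise are pairwise disjoint. By the induction hypothesis, the Cauchy-Schwarz inequality and superadditivity, they contribute at most $234(\nu-1)B\sqrt{N\omega(J)}$ in total. This proves (4.9).

Combining (4.9) with (4.8) for $I=[a,b]$, we find an absolute constant $C_1$ such that

$${\rm var}(Z)\le C_1B^2\sqrt N\log(2N)$$

for every set $Z\subset[a,b]$ of $N$ indices.

Now take any partition of $[a,b]$, and let $\tau_1\ge\tau_2\ge\cdots$ be the absolute increments of $s$ along it, in decreasing order. Applying the last bound to the endpoints of the $N$ largest increments gives $N\tau_N\le C_1B^2\sqrt{2N}\log(4N)$. Since $q>2$, it follows that

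$$\Sigma:=V_q(s;a,b)\le C_2B^2,\qquad C_2=C_2(q).\tag{4.10}$$

**Step 5. Closing the estimate.** We have $\|v_k-x^*\|^2\le\|x_k-x^*\|^2-c_0\phi_k$. Sum (2.2) with $y=x^*$ and use Lemma 2.2 with base point $a$. For $a\le n\le b$,

$$\tfrac12\|x_n-x^*\|^2+\tfrac{c_0}2\sum_{k=a}^{n-1}\phi_k\le\|x_a-x^*\|^2+\delta\big|\|x^*\|^2-s_a\big|+Y\delta\Sigma .$$

This bounds both $R^2$ and $\sum\phi_k$. Hence

$$B^2\le C_3\big(\|x_a-x^*\|^2+\|x^*\|^2+\delta\Sigma\big),$$

where $C_3$ depends only on $p,q,L,c_0$. Choose $\delta\le1/2$ with $C_2C_3\delta\le1/2$ and use (4.10). □

**Theorem 4.2.** *Assume* (P), (G), (C), *and* (V$_{p_0}$) *for some $p_0\in[1,2)$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $x^*$.*

*Proof.* Choose $p\in(p_0,2)$ and $q>2$ with $1/p+1/q>1$. Let $\delta$ be given by Lemma 4.1, and write $E_n=\|x_n-x^*\|^2$.

**Step 1. Windows.** Choose $n_0$ such that $|w_k|\le\delta\Gamma_k/4$ for $k\ge n_0$. Let $n_{j+1}$ be the largest $n$ with $V_{p_0}(\Gamma;n_j,n)\le\delta\Gamma_{n_j}$. It exceeds $n_j$, and it is finite because $\Gamma_n\to\infty$. On $I_j=[n_j,n_{j+1}]$ we have $\frac12\le\Gamma_k/\Gamma_{n_j}\le\frac32$. Maximality gives

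$$V_{p_0}(\Gamma;I_j)\ge\delta\Gamma_{n_j}-|w_{n_{j+1}}|\ge\tfrac\delta2\Gamma_{n_j}.$$

By superadditivity and (V$_{p_0}$), there is $C$ with $\sum_{i<j}\Gamma_{n_i}^{p_0}\le C\Gamma_{n_j}^{p_0}$. The partial sums of $\Gamma_{n_i}^{p_0}$ therefore grow at least by the factor $1+1/C$ at each step. It follows that $\Gamma_{n_i}^{p_0}\le(1+C)(1+1/C)^{i-j}\Gamma_{n_j}^{p_0}$ for $i\le j$. In particular,

$$\sum_{i\le j}\Gamma_{n_i}=O(\Gamma_{n_j}).\tag{4.11}$$

**Step 2. The contribution of one window.** On $I_j$ the monotone sequence $\bar\Gamma$ increases by at most $\delta\Gamma_{n_j}$. So $V_{p_0}(\Lambda;I_j)\le2\delta\Gamma_{n_j}$. By (C),

$$V_p(\Lambda;I_j)\le\big(2\max_{I_j}|\Lambda|\big)^{1-p_0/p}\,V_{p_0}(\Lambda;I_j)^{p_0/p}=o(\Gamma_{n_j}).$$

Lemma 4.1 applies on $I_j$, since $V_p\le V_{p_0}$. Together with Lemma 2.2, it gives numbers $\eta_j\to0$ such that

$$|\Theta_n-\Theta_{n_j}|\le\eta_j\Gamma_{n_j}(1+E_{n_j}),\qquad n\in I_j .$$

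**Step 3. Conclusion.** Add these estimates and use (4.11) and Lemma 2.4. We obtain

$$E_n\le o(1)\big(1+\max_{k\le n}E_k\big).$$

Applied at the indices where $E_n=\max_{k\le n}E_k$, this shows that $\{E_n\}$ is bounded. The same inequality then gives $E_n\to0$. □

## 5. Applications

**Split feasibility and optimization problems.** Let $h:K\to\mathbb R$ be convex and lower semicontinuous. Let $A$ be a bounded linear operator from $H$ to a Hilbert space $H_2$, and let $Q\subset H_2$ be nonempty, closed and convex. We seek a minimizer of $h$ over $K$ that lies in $\Omega=\{x\in K:Ax\in Q\}$. As in [13, Section 5], take

$$f(x,y)=h(y)-h(x),\qquad S=P_K\big(I-\mu A^*(I-P_Q)A\big),\tag{5.1}$$

where $\mu>0$ and $\kappa:=2-\mu\|A\|^2>0$. The choice $h=0$ gives the split feasibility problem. The choice $Q=H_2$ gives convex minimization.

**Theorem 5.1.** *Let $f$ and $S$ be given by* (5.1), *with $\Omega\cap\operatorname{argmin}_Kh\ne\emptyset$. Assume* (P), (C), *$\sup r_n<\infty$, and* (V$_p$) *for some $p<2$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the minimum-norm element of $\Omega\cap\operatorname{argmin}_Kh$.*

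*Proof.* We identify $F$ and verify (G). Let $x,y\in K$, and put $a=(I-P_Q)Ax$, $b=(I-P_Q)Ay$ and $\chi(y)=\|b\|^2$. Then $\langle a,Ax-Ay\rangle\ge\langle a,a-b\rangle$. Since $P_Ky=y$,

$$\|Sx-y\|^2-\|x-y\|^2\le-\mu\kappa\|a\|^2+2\mu\langle a,b\rangle\le\frac\mu\kappa\chi(y).\tag{5.2}$$

Taking $y\in\Omega$ shows that $Fix(S)\subset\Omega$, and the reverse inclusion is clear. So $F=\Omega\cap\operatorname{argmin}_Kh$.

We may assume $\min_Kh=0$. The point $y'=T_ry$ minimizes $2rh+\|\cdot-y\|^2$ over $K$. Let $\psi_r(y)$ be the minimum value. For $u=T_rx$, the inequality defining $T_r$ gives $\langle x-u,y'-u\rangle\le rh(y')$. Hence

$$\|u-y\|^2-\|x-y\|^2\le-\|x-u\|^2+2\langle x-u,y-y'\rangle+2rh(y')\le\psi_r(y).$$

It also gives $\langle y-y',y'-x^*\rangle\ge rh(y')$, so that $\|y-x^*\|^2-\|y'-x^*\|^2\ge\psi_r(y)$. Combining these estimates with (5.2), we obtain

$$\|ST_{r_k}x-y\|^2-\|x-y\|^2\le\psi_{r_k}(y)+\frac\mu\kappa\chi(y),$$

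$$\|y-x^*\|^2-\|ST_{r_m}y-x^*\|^2\ge\psi_{r_m}(y)+\mu\kappa\,\chi(T_{r_m}y).$$

Finally,

$$\psi_{r_k}(y)\le\frac{\sup r_n}{\inf r_n}\,\psi_{r_m}(y),\qquad\chi(y)\le2\chi(T_{r_m}y)+2\|A\|^2\psi_{r_m}(y).$$

Thus (G) holds, and Theorem 4.2 applies. □

*Example 5.2.* Let $\alpha_n=(n+2)^{-1/2}$, and define $\lambda_n$ through $\Gamma_n=1+n+c\,n^{5/6}\sin(n^{1/4})$. For small $c>0$ we have $0<\lambda_n\to1$, and (C) holds. On $[0,n]$ the oscillating term has $O(n^{1/4})$ monotone stretches and size $O(n^{5/6})$. So (V$_{3/2}$) holds, and Theorem 5.1 applies. Here

$$\varepsilon_n=\frac c4\,n^{-11/12}\cos(n^{1/4})+O(1/n).$$

The positive and the negative parts of the damping each have partial sums of order $n^{1/12}$, while the net damping grows only like $\log n$.

*Remark 5.3.* The iteration $y_{n+1}=(1-\mu_n)b_ny_n+\mu_nS(b_ny_n)$ of [2, 17] becomes (1.1) under the substitution $x_n=b_ny_n$, with $f=0$, $\alpha_n=1-b_{n+1}\mu_n$ and $\varepsilon_n=1-b_{n+1}$. If $0<b_n\to1$ and $\{\mu_n\}$ stays in a compact subset of $(0,1)$, then (P) holds from some index on. Hence Theorems 3.2 and 4.2 also cover that iteration with $b_n$ on both sides of $1$.

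## 6. Counterexamples

In this section $\alpha_n=(n+2)^{-1/2}$ and $r_n=1$. A *profile* is a positive sequence $\{\gamma_j\}$ with $\gamma_0=1$ that satisfies (C). We write $a_j=\gamma_j-\gamma_{j-1}$.

Every subdivision $\Gamma$ of a profile satisfies (C). Moreover, $V_p(\Gamma;0,n_j)=V_p(\gamma;0,j)$. Indeed, the sum defining $V_p^p$ is convex in the sampled values, so it is largest when each of them is moved to an end of its monotone stretch. It follows that $\Gamma$ satisfies (V$_p$) if and only if $\gamma$ does.

**Lemma 6.1.** *For every profile there are numbers $A_j>0$ with the following property. Let $\Pi_1<\Pi_2<\cdots$ be disjoint finite intervals of indices with $\sum_{n\in\Pi_j}\alpha_n\ge A_j$. Then one can choose $\lambda_n\in[\frac12,\frac32]$, equal to $1$ outside these intervals and constant on each of them, so that the steps in $\Pi_j$ take $\Gamma$ monotonically from $\gamma_{j-1}$ to $\gamma_j$. The value on $\Pi_j$ depends only on the profile, $j$ and $\Pi_j$. All hypotheses of Theorem 1.1 other than $\lambda_n<1$ hold.*

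*Proof.* Put $\tau_j=\max\{\gamma_j/\gamma_{j-1},\gamma_{j-1}/\gamma_j\}$, $\kappa_j=2^{-j}/\tau_j$ and $A_j=\tau_j/\kappa_j$. The product $\prod_{n\in\Pi_j}(1-\alpha_n(1-\lambda))$ is at most $e^{-\tau_j}$ for $\lambda=1-\kappa_j$, and at least $1+\tau_j$ for $\lambda=1+\kappa_j$. So it equals $\gamma_{j-1}/\gamma_j$ for some $\lambda$ in between, which we use on $\Pi_j$.

Since $\sum\kappa_j<\infty$, the sequence $\{\lambda_n\}$ tends to $1$ and has absolutely summable increments. Also $\sum_{n\in\Pi_j}\varepsilon_n^2\le2\kappa_j\log\tau_j\le2^{1-j}$. Therefore $\sum_{k<n}\varepsilon_k=\log\Gamma_n+O(1)\to\infty$. □

We call $\Pi_j$ the $j$-th *pulse*.

**Theorem 6.2.** *Let $\{\gamma_j\}$ be a profile that fails* (V$_1$). *There are parameters as in Lemma 6.1, and an affine equilibrium problem on $K=H=\ell^2$ with a unique solution, for which the sequence* (1.1) *with $S=I$ is unbounded.*

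*Proof.* Regard the complex space $\ell^2$ as a real Hilbert space. Let $z=(2^{-k})_{k\ge1}$, and let $U$ multiply the $k$-th coordinate by $-\mathrm i\vartheta_k$, where $\vartheta_k\in(0,1]$ will be chosen below. Put

$$f(x,y)=\langle U(x-z),y-x\rangle,\qquad x_0=z.$$

As $U$ is skew and injective, (A1)-(A4) hold and $F=\{z\}$. By (2.1), the $k$-th coordinate of $\Gamma_N(x_N-z)$ is

$$-2^{-k}\sum_{n<N}w_n\prod_{n<n'<N}m_{n'},\qquad m_n=\beta_n+\frac{1-\beta_n}{1-\mathrm i\vartheta_k},\quad|m_n|\le1.\tag{6.1}$$

We proceed in stages $k=1,2,\dots$. Suppose that the pulses $1,\dots,j_0$ have been placed, and let $V=\sum_{j\le j_0}|a_j|$. Since (V$_1$) fails, there is $j_1>j_0$ with

$$\sum_{j_0<j\le j_1}|a_j|>V+4^k\gamma_{j_1}.$$

Choose integers $1\le l_{j_0+1}<\dots<l_{j_1}<l$ such that $l$ is even and $(-1)^{l_j}a_j=|a_j|$.

Let $P$ be a large integer, beyond all indices used in earlier stages. Put $\vartheta_k=\pi/P$ and $N=lP$. For $j_0<j\le j_1$, let $\Pi_j$ be the shortest interval starting at $l_jP$ on which $\sum\alpha_n\ge A_j$. Its length is $O(\sqrt P)$, so for large $P$ these intervals are disjoint and end before $N$.

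As $P\to\infty$, we have $m_n=\exp(\mathrm i\vartheta_k(1+o(1)))$ uniformly for $n\ge P$, because $\beta_n\le3\alpha_n$. So the product in (6.1) tends to $(-1)^{l_j}$, uniformly for $n\in\Pi_j$. On $\Pi_j$ the numbers $w_n$ have one sign and sum to $a_j$. Hence the new pulses contribute $\sum_{j_0<j\le j_1}|a_j|+o(1)$ to the sum in (6.1). The old pulses contribute at most $V$ in modulus.

Since $\Gamma_N=\gamma_{j_1}$, a large $P$ gives $\|x_N-z\|\ge2^k$. Later pulses are placed after $N$, so later stages do not change this coordinate of $x_N$. □

For example, $\gamma_j=\sqrt{\log(j+e)}+(1-(-1)^j)/(j+1)$ is a profile that satisfies (V$_p$) for every $p>1$ but not for $p=1$. This completes the proof of Theorem 1.2(c).

**Theorem 6.3.** *There are parameters as in Lemma 6.1 that satisfy* (C) *and* (V$_2$), *and a consistent split feasibility problem with $K=H=H_2=\ell^2$ and $Q$ a translate of the positive cone, such that the sequence* (1.1) *for* (5.1), *with $h=0$ and $\mu=1$, is unbounded for some $x_0$.*

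*Proof.* **Step 1. The profile.** For $i\ge1$ put

$$b_i=\frac1{\sqrt i\,(1+\log i)^{2/3}},\qquad a_{2i-1}=b_i+\frac1{i(1+\log i)},\qquad a_{2i}=-b_i,$$

and let $\gamma_j=1+a_1+\dots+a_j$. Then $\gamma$ is the sum of a nondecreasing sequence and a square-summable sequence, and $\gamma_j\sim\log\log j$. So it is a profile satisfying (V$_2$). The sign of $a_j$ is $(-1)^{j+1}$, and for some $c>0$,

$$|a_j|\le\frac3{\sqrt j},\qquad\sum_{i\le j}\frac{|a_i|}{\sqrt i}\ge c(\log j)^{1/3}.\tag{6.2}$$

**Step 2. A model path.** Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and put

$$X_j=\frac{(-1)^{j+1}}{12}e_0+e_1+\dots+e_{j-1}+\frac12e_j,\qquad j\ge1.$$

Note that $\|X_j\|^2\le j$. We build a path in rounds. Round $j$ starts at a point $t_jX_j$, with $t_j>0$, of norm $\rho_j\ge36$. We take $\rho_1=36$.

The round begins with a *push*, which adds $a_je_0$. The result is $t_jX_j'$, where $X_j'=X_j+(a_j/t_j)e_0$. Since $t_j\ge36/\sqrt j$, the $e_0$-coordinate of $X_j'$ has sign $(-1)^{j+1}$ and modulus in $[\frac1{12},\frac16]$. The push increases the squared norm by

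$$\frac{t_j|a_j|}6+a_j^2\ge\frac{6|a_j|}{\sqrt j}+a_j^2 .$$

Next, let $c(\varphi)$, $0\le\varphi\le\varphi_j$, be the shortest unit-speed arc of the unit sphere from $X_j'/\|X_j'\|$ to $X_{j+1}/\|X_{j+1}\|$. Here $0<\varphi_j<\pi/2$, since the two vectors are independent and have a positive inner product. For $i=1,\dots,N$, project successively onto the half-spaces

$$\{\xi:\langle\dot c(i\varphi_j/N),\xi\rangle\ge0\}.\tag{6.3}$$

The $i$-th projection produces a positive multiple of $c(i\varphi_j/N)$ and multiplies the norm by $\cos(\varphi_j/N)$. Choose $N$ so large that the squared norm drops by at most $a_j^2$ in total.

The round ends at a point $t_{j+1}X_{j+1}$ with $\rho_{j+1}^2\ge\rho_j^2+6|a_j|/\sqrt j$. By (6.2),

$$\rho_{j+1}/\gamma_j\to\infty.\tag{6.4}$$

**Step 3. Each half-space contains the rest of the path.** Fix a half-space (6.3) of round $j$. It contains the later points of the same round, since $\langle\dot c(\varphi),c(\varphi')\rangle=\sin(\varphi'-\varphi)$. The points of later rounds are nonnegative combinations of the vectors $Z\in\{X_m,X_m':m>j\}$. So it suffices to prove $\langle\dot c(\varphi),Z\rangle\ge0$ for these $Z$ and all $\varphi\in[0,\varphi_j]$.

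If the $e_0$-coordinates are ignored, vectors with indices $i<m$ have inner product $i-\frac12$, and a vector with index $i$ has squared norm $i-\frac34$. The $e_0$-coordinates change each of these numbers by at most $\eta=\frac1{36}$.

In particular, $\langle c(\varphi),Z\rangle$ is positive at both ends of the arc, and hence along it. Its second derivative equals its negative, so it is concave. It is therefore enough to check $\varphi=\varphi_j$. There $\langle\dot c,Z\rangle$ is a positive multiple of

$$\Psi(Z)=\langle X_j',X_{j+1}\rangle\langle X_{j+1},Z\rangle-\|X_{j+1}\|^2\langle X_j',Z\rangle .$$

Clearly $\Psi(X_{j+1})=0$. The vector $X_{j+1}'-X_{j+1}$ has a positive inner product with $X_{j+1}$ and a negative one with $X_j'$, so $\Psi(X_{j+1}')\ge0$. If $Z$ has index $m\ge j+2$, then

$$\Psi(Z)\ge\big(j-\tfrac12-\eta\big)\big(j+\tfrac12-\eta\big)-\big(j+\tfrac14+\eta\big)\big(j-\tfrac12+\eta\big)=\frac{20j-17}{144}>0.$$

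**Step 4. The split feasibility problem.** Number all pushes and projections consecutively by $t=1,2,\dots$, and let move $t$ take $\zeta_t$ to $\zeta_{t+1}$. Let $\nu_t$ be the unit normal in (6.3) if move $t$ is a projection, and let $\nu_t=0$ if it is a push. Let $P_t$ be the projection onto $C_t=\{\xi:\langle\nu_t,\xi\rangle\ge0\}$. By Step 3,

$$[\zeta_t,\zeta_{t+1}]\subset C_{t'}\quad\text{for all }t'<t.\tag{6.5}$$

For weights $0<\theta_t\le2^{-t-1}$, to be chosen in Step 5, define

$$z=-e_0,\qquad Ax=\big(\sqrt{\theta_t}\,\langle\nu_t,x\rangle\big)_{t\ge1},\qquad Q=Az+\ell^2_+ .$$

Then $\|A\|^2\le\frac12$ and $Az\in Q$. With $\mu=1$,

$$Sx=x-\sum_t\theta_t(I-P_t)(x-z).$$

Put $x_0=z+\zeta_1$ and $\xi_n=\Gamma_n(x_n-z)$. Each $P_t$ is positively homogeneous, so (2.1) becomes

$$\xi_{n+1}=\xi_n-(1-\beta_n)\sum_{t'}\theta_{t'}(I-P_{t'})\xi_n+w_ne_0.\tag{6.6}$$

The right side is a nonexpansive function of $\xi_n$.

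**Step 5. The iterates follow the model path.** We choose the weights $\theta_t$ and consecutive intervals $I_1,I_2,\dots$ of indices, starting at $0$, by induction on $t$. First choose $\theta_t\le2^{-t-1}$ so small that

$$\theta_t\,|I_{t'}|\,\big(\|\zeta_{t'}\|+\|\zeta_{t'+1}\|\big)\le2^{-t}\quad\text{for all }t'<t.\tag{6.7}$$

On $I_t$, consider the auxiliary orbit that starts at $\zeta_t$ and obeys (6.6) with the terms $t'>t$ deleted.

If move $t$ is the push of round $j$, let $I_t$ be long enough to serve as the pulse $\Pi_j$. By (6.5) and the monotonicity of $\Gamma$ on a pulse, the auxiliary orbit runs along $[\zeta_t,\zeta_{t+1}]$ and ends at $\zeta_{t+1}$.

If move $t$ is a projection, put $\lambda_n=1$ on $I_t$. By (6.5), the auxiliary orbit again stays on $[\zeta_t,\zeta_{t+1}]$. Step $n$ multiplies its distance from $\zeta_{t+1}$ by $1-(1-\alpha_n)\theta_t$. Take $I_t$ so long that the final distance is at most $2^{-t}$.

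In both cases, (6.7) shows that the deleted terms, evaluated along the auxiliary orbit and summed over $I_t$, have total norm at most $\sum_{t'>t}2^{-t'}=2^{-t}$. Since (6.6) is nonexpansive, these errors at worst add up. Hence, after the steps of $I_t$,

$$\|\xi_n-\zeta_{t+1}\|\le\sum_{t'\le t}2^{1-t'}\le2.$$

At the end of round $j$ this gives $\|x_n-z\|\ge(\rho_{j+1}-2)/\gamma_j$, which tends to infinity by (6.4). □

*Remark 6.4.* The same orbit arises in pure convex minimization. Put $g(x)=\frac12\operatorname{dist}(Ax,Q)^2\le\frac14\|x-z\|^2$. The mapping $S$ above is the gradient of the convex function $\psi=\frac12\|\cdot\|^2-g$. It is therefore the proximal mapping of

$$h(u)=\psi^*(u)-\tfrac12\|u\|^2=\sup_y\big\{g(u+y)-\tfrac12\|y\|^2\big\},$$

which is finite, convex and lower semicontinuous. So Theorem 5.1 also fails at $p=2$ when $Q=H_2$.

## 7. Conclusion

On a cone, the factor $\lambda_n$ in (1.1) may cross $1$ infinitely often, with non-summable negative damping. Under (P) and the necessary condition (C), the bound (V$_p$) guarantees strong convergence to the minimum-norm solution for all problems if and only if $p=1$. For convex minimization and split feasibility problems with bounded $r_n$, it does so if and only if $p<2$.

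For general problems the criterion is exact up to the speed of traversal: a profile gives convergence for all its subdivisions, under (P), if and only if it satisfies (V$_1$). We do not classify individual parameter sequences that violate these bounds, and both counterexamples use an infinite-dimensional space.
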